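# A Harmonic-Mean Law for Disclosure from Partially Private Data with Independent Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) limits what a noisy release reveals. It does not account for statistics published exactly, which may also determine how the noise is applied. In this paper, we determine how much the two kinds of release can disclose together when the $n$ records are independent. The exact release is arbitrary, provided that it takes at most $e^k$ values and precedes the noise. Disclosure is an attacker's advantage over the prior, averaged over individuals.

First, for every $f$-DP guarantee, we show that the worst-case disclosure for large $n$ equals, up to absolute constants, a harmonic mean of slopes of $f$. Next, we evaluate this mean at a fixed confidence level. Until it saturates, it has order $\epsilon$ for pure DP, $\mu\sqrt k$ for $\mu$-Gaussian DP, and $\epsilon(1+k/\log(1/\delta))$ for $(\epsilon,\delta)$-DP with $\delta$ polynomially small in $\epsilon$. Finally, we consider mechanisms that are private only among databases agreeing with the exact release. The $(\epsilon,\delta)$ rate persists up to a polylogarithmic factor in $1/\epsilon$, provided that $\log(1/\delta)$ exceeds a constant multiple of $\log^2(1/\epsilon)$.

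## 1 Introduction

Differential privacy (Dwork et al., 2006) owes much of its usefulness to composition: the cost of several private releases can be computed from their separate costs. Many data products fall outside this accounting. A census publishes exact population totals beside its noisy tables. An analyst chooses a model by inspecting confidential data and then fits it privately. In both cases an exact release $Z$ comes first, and the mechanism producing the private release $Y$ depends on it.

Seeman, Reimherr and Slavković (2022) call such products partially private data (PPD), and ask for a guarantee covering everything the curator has published. Their definition, $\epsilon$-TP, applies Pufferfish privacy (Kifer and Machanavajjhala, 2014) conditionally on $Z$. It therefore measures only what $Y$ adds to $Z$, and its calibration requires a model of the dependence that $Z$ creates. They leave the extension to $f$-DP for future work.

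We study the pair $(Z,Y)$ directly. Suppose that records are independent, and that we know only the length of $Z$ and the nominal guarantee of $Y$. How much can an attacker learn? The answer depends strongly on the form of the guarantee, and one formula covers all trade-off functions.

### 1.1 Contributions

All results assume independent records and a release $Z$ that takes at most $e^k$ values and is drawn before the noise.

1. We define the harmonic privacy loss $H$ of a trade-off function. At fixed confidence, every attack has average advantage $O(H+\sqrt{k/n})$ (Theorem 6).
2. For every trade-off function and every $k\ge1$, we construct a release attaining advantage $\Omega(H)$ once $n\gtrsim k/H^2$ (Theorem 7).
3. We bound the exposure of the $j$th most exposed person (Corollary 8), and evaluate $H$ for standard guarantees (Corollary 9).
4. For sufficiently small $\delta$, we extend the $(\epsilon,\delta)$ bound, with a polylogarithmic loss, to mechanisms defined only on databases that agree with $Z$ (Theorem 11).

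**Broader impacts:** Guarantees that look interchangeable in isolation can behave very differently beside exact statistics. Our results identify the part of a privacy curve that governs this difference. They concern the worst mechanism meeting a guarantee, and do not show that any deployed mechanism is vulnerable.

### 1.2 Related literature

Gong and Meng (2020), Cho and Awan (2024), and Bailie et al. (2025) accommodate exact statistics by restricting the databases that must be indistinguishable. Bailie et al. ask how additional exact statistics trade off against the privacy budget. We answer a version of that question in terms of attack success.

The closest quantitative results concern generalization. Dwork et al. (2015) show that short outputs compose with pure DP. Rogers et al. (2016) show that this fails for approximate DP: $O(\epsilon^{-1}\log(1/\delta)\log n)$ exact bits followed by an $(\epsilon,\delta)$-DP release can reveal a whole binary database.

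Two methods give upper bounds between these cases.

- A union bound over $Z$ can be applied to generalization or auditing inequalities (Bassily et al., 2016; Steinke et al., 2023; Mahloujifar et al., 2025). This gives the orders in our upper bound for pure and Gaussian DP. For approximate DP it is vacuous once $e^k\delta\ge1$.
- Uniform stability (Feldman and Vondrák, 2019; Bousquet et al., 2020) gives order $k(\epsilon+\delta)$, apart from sampling error. The logarithm-free form is due to Nguyen-Cung and Nguyen (2026), and Dewasurendra (2026) proves that it is sharp for uniformly stable algorithms.

Theorem 6 can improve on both methods by an unbounded factor. At $k=2\log(1/\delta)$, for instance, it gives order $\epsilon$ where they give order $\epsilon\log(1/\delta)$.

Several of our tools have precedents. The upper bound adds a weight to a resampling recursion of the kind used in the auditing papers, in the spirit of Chatterjee (2007). The lower bound uses a stability test (Dwork and Lei, 2009; Rogers et al., 2016). It also uses the gap between the best of many random features and the rest, as Dewasurendra (2026) does. The nested blocks in Theorem 11 are related to the dyadic partitions of Bousquet et al. (2020).

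## 2 Disclosure from joint private and public releases

Complete proofs are in Appendix A. Logarithms are natural and $d$ is Hamming distance. The letters $C,C_0$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

### 2.1 Motivation: what can be promised when $Z$ is arbitrary

**Definition 1 (Release model).** Let $\mathcal X$ be finite and $k\ge1$. The database $X\in\mathcal X^n$ has a product law $\pi=\pi_1\otimes\dots\otimes\pi_n$. The public information $Z$ is any possibly randomized function of $X$ with at most $e^k$ values. Given $(X,Z)=(x,z)$, the private release is drawn as $Y\sim M_z(x)$.

The factors $\pi_i$ may differ and may be degenerate, so the attacker may already know some records. Since $Z$ could be one person's record, no bound can protect everyone. We therefore begin with an average over people.

**Definition 2 (Advantage).** An attack is a collection of scores $h_i(a;z,y)\in[0,1]$, for $i\le n$ and $a\in\mathcal X$. Its advantage is the random variable
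$$
\mathrm{Adv}=\frac1n\sum_{i=1}^n\Big(h_i(X_i;Z,Y)-\sum_a\pi_i(a)\,h_i(a;Z,Y)\Big).
$$

If $h_i$ indicates that a guess about person $i$ is right, then $\mathrm{Adv}$ is the fraction of correct guesses in excess of chance.

We use the framework of Dong et al. (2022). A trade-off function $f:[0,1]\to[0,1]$ is continuous, convex and nonincreasing, with $f(\alpha)\le1-\alpha$. We take $f$ symmetric, meaning that $\alpha'\ge f(\alpha)$ if and only if $\alpha\ge f(\alpha')$. This loses no generality because adjacency is symmetric. We exclude perfect privacy, $f(\alpha)\equiv1-\alpha$. Put
$$
D(p)=p-f(1-p),\qquad s(p)=D(p)/p .
$$

**Definition 3 ($f$-DP).** A mechanism $M$ on $\mathcal X^n$ is $f$-DP if, whenever $d(x,x')\le1$, every measurable $\phi$ with values in $[0,1]$ satisfies
$$
\mathbb E_{M(x)}\phi-\mathbb E_{M(x')}\phi\le D\big(\mathbb E_{M(x)}\phi\big).\tag{1}
$$

Thus $s(p)$ is the largest fraction of its probability that an event of probability $p$ can lose when one record changes.

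### 2.2 Proposal: the harmonic privacy loss

**Definition 4.** For $k\ge1$ and $0<\beta\le1/2$, let
$$
H_f(k,\beta)=\left(\frac1k\int_0^k\frac{dt}{s(\beta e^{-t})}\right)^{-1}=\frac kR,
\qquad R=\int_{\beta e^{-k}}^{\beta}\frac{dp}{D(p)} .
$$

Informally, $R$ is the number of records that must change before an event of probability $\beta$ can become $e^k$ times rarer.

**Lemma 5.**

(a) $D$ is concave, and it is positive and nondecreasing on $(0,1/2]$. The function $s$ is nonincreasing, with values in $[0,1]$.

(b) For $0<a\le1$, we have $H_f(k,\beta)\le H_f(k,a\beta)\le H_f(k,\beta)/a$.

(c) We have $s(\beta)\le H_f(k,\beta)\le\min\{s(\beta e^{-k}),\,ek\,s(\beta)\}$. Moreover, $H_f(k,\beta)\to s(0+)$ as $k\to\infty$.

**Theorem 6 (Upper bound).** In Definition 1, suppose that every $M_z$ is $f$-DP. For every attack and every $0<\beta\le1/8$,
$$
\mathbb P\left(\mathrm{Adv}>120\,H_f(k,\beta)+10\sqrt{\frac{k+\log(4/\beta)}n}\right)\le\beta .
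$$

*Proof (sketch).* Fix $z$, and let $V(x)$ be the probability that the attack succeeds on $x$. When probabilities are measured in the length element $dp/D(p)$, changing one record moves $V$ a bounded distance. A resampling recursion then bounds an exponential moment of the position of $V$ on this scale. Databases with $V(x)\ge\beta$ turn out to be rare enough to sum over $z$. ∎

**Theorem 7 (Matching lower bound).** Fix any $f$ as above, $k\ge1$ and $0<\beta\le1/8$. Let $n\ge Ck/H_f(k,\beta)^2$, and let $X$ be uniform on $\{0,1\}^n$. There are a deterministic $Z$ with at most $e^k$ values, $f$-DP mechanisms $M_z$, and an attack guessing the bits of $X$, such that
$$
\mathbb P\big(\mathrm{Adv}\ge H_f(k,\beta)/512\big)\ge\beta .
$$

*Proof (sketch).* The public information names a codebook in which one word agrees with $X$ much better than the others do. The mechanism reports a word with a probability that grows with its lead, at a constant fraction of the speed that $f$ permits. ∎

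The square-root term in Theorem 6 is the cost of $Z$ alone. Publishing the majority bits of $\lfloor k\rfloor$ equal blocks already gives expected advantage of order $\sqrt{k/n}$.

Applying Theorem 6 to subpopulations gives a guarantee for individuals.

**Corollary 8 (Individual exposure).** In the setting of Theorem 6, let $v_i$ be the expected total variation distance between $\pi_i$ and the posterior of $X_i$ given $(Z,Y)$. The $j$th largest $v_i$ is at most
$$
C\int_0^{1/8}H_f(k,\beta)\,d\beta+C\sqrt{k/j}.
$$

### 2.3 Effect of public information on standard guarantees

**Corollary 9.** For $k\ge1$, $0<\beta\le1/8$ and $0<\epsilon\le1$, the harmonic privacy loss has the following orders.

| Guarantee | Order of $H_f(k,\beta)$ |
|---|---|
| $\epsilon$-DP | $\epsilon$ |
| $\mu$-Gaussian DP | $\min\{1,\ \mu\sqrt{k+\log(1/\beta)}\}$ |
| $(\epsilon,\delta)$-DP with $\delta\le(\epsilon\beta)^2$ | $\min\{1,\ \epsilon(1+k/\log(1/\delta))\}$ |
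| $(0,\delta)$-DP | $\min\{1,\ k\delta/\beta\}$ |

The integral in Corollary 8 is $O(\epsilon)$ for pure DP and $O(\mu\sqrt k)$ for Gaussian DP. For $(\epsilon,\delta)$-DP with $\delta\le\epsilon^4$, it is $O(\epsilon(1+k/\log(1/\delta)))$.

Two consequences deserve mention. First, approximate DP does not collapse when $e^k\delta$ reaches one. Each further $\log(1/\delta)$ nats of public information costs another constant multiple of $\epsilon$.

Second, $s(0+)=1-e^{-\epsilon_\infty}$, where $\epsilon_\infty\le\infty$ is the pure DP parameter implied by (1). By Lemma 5(c), if $n\to\infty$ and then $k\to\infty$, a guarantee is worth, up to constants, only the pure DP guarantee that it contains.

### 2.4 Mechanisms that are private only on conforming databases

Theorem 6 evaluates $M_z$ at databases that may contradict $z$. Seeman et al. point out that such counterfactuals need not be defined. A curator might, for example, calibrate noise only to the databases that remain possible.

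**Definition 10.** Let $F_z=\{x:\mathbb P(Z=z\mid X=x)>0\}$. A mechanism $M_z$ defined on $F_z$ is *conformingly $(\epsilon,\delta)$-DP* if, for all $x,x'\in F_z$ and all events $E$,
$$
M_z(E\mid x)\le e^{\epsilon d(x,x')}\big(M_z(E\mid x')+\delta\, d(x,x')\big).\tag{2}
$$

Restrictions of $(\epsilon,\delta)$-DP mechanisms satisfy (2) by group privacy. However, $F_z$ may contain no adjacent pair, and we assume no extension of $M_z$ beyond it.

**Theorem 11.** Let $0<\epsilon\le1/2$ and $0<\beta\le1/8$. Put $L=\log(1/(\epsilon\beta))$, and suppose that $\log(1/\delta)\ge C_0L^2$. In Definition 1, let every $M_z$ be conformingly $(\epsilon,\delta)$-DP. Then every attack satisfies, with probability at least $1-\beta$,
$$
\mathrm{Adv}\le CL^{3/2}\,\epsilon\left(1+\frac k{\log(1/\delta)}\right)+C\sqrt{\frac{k+L^2}n}.
$$

*Proof (sketch).* Suppose that the attack succeeds on a set of databases that is not too rare. We resample some records in the direction that lowers their scores, and repair each intermediate database so that it conforms. Nested random blocks keep the total length of the repairs small. They also hide which records were resampled, so no single step says much about $Y$. Privacy then prevents the likelihood of $Y$ from falling much along the path, while a change of measure shows that it must fall. ∎

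By Theorem 7, the first term is optimal up to the factor $L^{3/2}$.

## 3 Inference using PPD

The same bounds control overfitting when an analysis is selected using PPD.

**Corollary 12.** In the setting of Theorem 6, suppose that the records are iid with law $\pi_1$. Let $g:\mathcal X\to[0,1]$ be chosen as a function of $(Z,Y)$. With probability at least $1-2\beta$,
$$
\left|\frac1n\sum_ig(X_i)-\sum_a\pi_1(a)g(a)\right|\le120\,H_f(k,\beta)+10\sqrt{\frac{k+\log(4/\beta)}n}.
$$

*Proof.* Apply Theorem 6 with $h_i=g$ and with $h_i=1-g$. ∎

This covers a non-private choice among $e^k$ training procedures followed by a fresh private run of the chosen one.

## 4 Illustrative example

In the COVID-19 study of Seeman et al., the public information consists of last month's case and death counts in $J$ counties, together with the current case total. Hence we may take $k=(2J+1)\log(n+1)$. For fixed $z$, post-processed discrete Laplace noise is pure DP. So is an exponential mechanism calibrated to the one-record sensitivity of its loss, whichever base measure $z$ selects.

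Take a record to be one person's whole history, so that dependence over time is unrestricted. Against an attacker who regards people as independent, the joint release has advantage $O(\epsilon+\sqrt{J\log n/n})$ at fixed confidence. If the curator promised only $\mu$-Gaussian DP, a guarantee based on the length of $Z$ would need $\mu\sqrt{J\log n}$ in place of $\epsilon$. Independence between people is a substantive assumption for an infectious disease.

## 5 Discussion

For independent records and large populations, the harmonic privacy loss determines the worst-case average disclosure from $k$ exact nats followed by an $f$-DP release, up to absolute constants. We have not optimized those constants, and they are too far apart to certify a particular deployment.

The order of the releases matters. A curator who could inspect about $1/\delta$ runs before choosing one could select a run that publishes the whole database. Definition 1 excludes this. Our bounds also use only the length of $Z$, and structured statistics may cost much less. It remains open whether the logarithms in Theorem 11 can be removed, and how the law changes for dependent records.

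## Appendix A. Proofs

When $z$ is fixed we suppress it, and write
$$
\xi_i(a,y)=h_i(a;z,y)-\sum_{a'}\pi_i(a')h_i(a';z,y),\qquad S_B(x,y)=\sum_{i\in B}\xi_i(x_i,y),\qquad S=S_{[n]}.
$$
Each $\xi_i(\cdot,y)$ has $\pi_i$-mean zero and takes values in an interval of length one inside $[-1,1]$. In particular, $S(\cdot,y)$ is 1-Lipschitz.

There are finitely many inputs, so the output laws have densities $M(y\mid x)$ with respect to a common measure. We write integrals against that measure as sums.

### A.1 Proof of Lemma 5

The function $D$ is concave, and $0\le D(p)\le p$. Hence $s$ is nonincreasing with values in $[0,1]$. A nonnegative concave function with an interior zero vanishes identically, which we excluded.

Let $\alpha_*\le1/2$ be the fixed point of $f$. The epigraph of $f$ is convex, and contains both $(\alpha,f(\alpha))$ and $(f(\alpha),\alpha)$. It therefore contains their midpoint, which gives $\alpha+f(\alpha)\ge2\alpha_*$. The convex function $\alpha+f(\alpha)$ is thus minimized at $\alpha_*$ and is nondecreasing on $[1/2,1]$. This proves (a).

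It follows that $s(p)\le s(ap)\le s(p)/a$ for $p\le1/2$, which gives (b). For (c), use the monotonicity of $s$ and
$$
\int_0^k\frac{dt}{s(\beta e^{-t})}\ge\frac1{s(\beta/e)}\ge\frac1{e\,s(\beta)}.
$$
The limit holds because the integrand converges to $1/s(0+)$. ∎

### A.2 Proof of Theorem 6

Put $H=H_f(k,\beta)$, $K=k+\log(2/\beta)$ and $\eta=60H+\sqrt{K/n}$. We show that
$$
\mathbb P\big(\mathrm{Adv}>60H+10\sqrt{K/n}\big)\le2\beta .
$$
Replacing $\beta$ by $\beta/2$ and using Lemma 5(b) then gives the theorem. We may assume $\eta\le1$, so $H\le1/60$.

**The weight.** Choose $p_*\in(\beta e^{-k},\beta)$ with $\int_{p_*}^\beta dp/D(p)=R/2$. Then
$$
\frac R2=\int_{\beta e^{-k}}^{p_*}\frac{dp}{p\,s(p)}\le\frac k{s(p_*)},
$$
so $s(p_*)\le2H$. By Lemma 5(a),
$$
D(p)\le2H\max\{p,p_*\}\qquad(0\le p\le1).\tag{3}
$$
Define
$$
r(p)=\int_{[0,p]\cap[p_*,\beta]}\frac{dv}{D(v)},\qquad \Psi(p)=e^{4Hr(p)} .
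$$
The function $\Psi$ is nondecreasing. It equals $1$ on $[0,p_*]$ and $e^{2k}$ on $[\beta,1]$. We claim that
$$
p'\ge p-D(p)\quad\Longrightarrow\quad\Psi(p)\le e^{8H}\Psi(p').\tag{4}
$$
This is clear for $p\le p_*$. Otherwise (3) gives $D(p)\le p/2$. Every $v\in[p-D(p),p]$ then has $D(v)\ge v\,s(p)\ge D(p)/2$. Hence $r(p)-r(p')\le2$, proving (4).

**The recursion.** Fix $z$ and define
$$
V_a(x)=\mathbb P_{y\sim M(x)}\big(S(x,y)\ge a\big),\qquad A_a=\mathbb E_{X\sim\pi}\big[V_a(X)\Psi(V_a(X))\big].
$$
Let $\phi_i(y)=\frac12\mathbf 1\{S(X,y)\ge a\}(1+\xi_i(X_i,y))$, which lies in $[0,1]$. Then
$$
(n+a)A_a\le\sum_i\mathbb E\big[\Psi(V_a(X))\cdot2\,\mathbb E_{M(X)}\phi_i\big].\tag{5}
$$
Fix $i$, and obtain $X'$ from $X$ by independently resampling coordinate $i$. By (1) and (3),
$$
\mathbb E_{M(X)}\phi_i\le\frac{\mathbb E_{M(X')}\phi_i+2Hp_*}{1-2H}.
$$
The inequality $S(X,y)\ge a$ implies $S(X',y)\ge a-1$. Together with (1) and (4), this gives
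$$
\Psi(V_a(X))\le e^{8H}\Psi(V_{a-1}(X')),\qquad
2\phi_i(y)\le\mathbf 1\{S(X',y)\ge a-1\}\,(1+\xi_i(X_i,y)).
$$
Now $X_i$ is independent of $X'$, and $\xi_i(\cdot,y)$ has mean zero. The $i$th term in (5) is therefore at most
$$
\frac{e^{8H}}{1-2H}\,\mathbb E\big[\Psi(V_{a-1}(X'))\,(V_{a-1}(X')+4Hp_*)\big].
$$
Using $p_*\Psi(v)\le v\Psi(v)+p_*$ and $(1-2H)^{-1}\le e^{3H}$, we obtain
$$
(1+a/n)A_a\le e^{15H}(A_{a-1}+4Hp_*).
$$
For $a\ge\eta n$ we have $1+a/n\ge e^{\eta/2}$, and also $15H\le\eta/4$. Thus
$$
A_a\le e^{-\eta/4}(A_{a-1}+4Hp_*).
$$
Start from $A_{\eta n}\le e^{2k}$ and iterate $T=\lceil8K/\eta\rceil$ times. At $a=\eta n+T$ this gives
$$
A_a\le e^{2k-2K}+16Hp_*/\eta\le\beta .
$$
Consequently $\mathbb E[V_a\mathbf 1\{V_a\ge\beta\}]\le\beta e^{-2k}$.

**Summing over $z$.** Restoring the index $z$,
$$
\mathbb P(\mathrm{Adv}\ge a/n)=\sum_z\mathbb E\big[\mathbb P(Z=z\mid X)\,V^z_a(X)\big]\le\beta+e^k\cdot\beta e^{-2k}\le2\beta .
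$$
Finally, $a/n\le\eta+1/n+8K/(\eta n)\le60H+10\sqrt{K/n}$. ∎

### A.3 Proof of Theorem 7

In this proof put $H=H_f(k,2\beta)$, which is at least $H_f(k,\beta)/2$. It suffices to obtain advantage $H/256$ with probability $\beta$.

Our mechanisms have finitely many outputs, including a null output $\bot$ on which all scores are zero. To verify $f$-DP it suffices to check that, for ordered adjacent pairs,
$$
M(E\mid x)-M(E\mid x')\le D(M(E\mid x))\qquad\text{whenever }\bot\notin E.\tag{6}
$$
Indeed, symmetry of $f$ turns (6) into the same inequality for $E^c$ with $x,x'$ exchanged. Concavity of $D$ then extends it from events to all $\phi$.

**The case $k<8$.** Take $Z$ constant and $\gamma=s(2\beta)/2$. With probability $1-2\beta$, output $\bot$. Otherwise report each bit correctly with probability $(1+\gamma)/2$, independently.

An event avoiding $\bot$ has probability $p\le2\beta$ and loses at most $2\gamma p\le D(p)$, so (6) holds. Given a non-null output, the advantage has mean $\gamma/2$ and variance at most $1/(4n)$. For $n\ge8/\gamma^2$ it is at least $\gamma/4$ with probability at least $1/2$. Lemma 5(c) gives $\gamma\ge H/(16e)$, which settles this case.

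From now on, let $k\ge8$.

**The mechanism of a codebook.** Put $\theta=H/8$, $R=k/H$ and $p_0=2\beta e^{-k}$. By Lemma 5(c), $s(p_0)\ge H$. Given a list of $N\ge2$ words in $\{0,1\}^n$, let $a_j(x)$ count the agreements between $x$ and word $j$. Set
$$
m_j(x)=a_j(x)-\theta^{-1}\log\sum_{l\ne j}e^{\theta a_l(x)} .
$$
Changing one bit changes $m_j$ by at most $2$. We have $e^{\theta m_j}=w_j/(1-w_j)$, where $w_j\propto e^{\theta a_j}$ is a probability vector. Hence at most one $m_j$ is positive, and $\sum_{j:m_j\le0}e^{\theta m_j}\le2$.

Define a continuous nondecreasing function $\psi$ by
$$
\psi(m)=p_0e^{\theta m}\quad(m\le0),\qquad
\int_{p_0}^{\psi(m)}\frac{dp}{D(p)}=\frac m4\quad(0\le m\le4R),\qquad
\psi(m)=2\beta\quad(m\ge4R).
$$
Output $j$ with probability $\psi(m_j(x))$, and otherwise output $\bot$. The non-null probabilities sum to at most $2\beta+2p_0\le1/2$.

Since $\theta\le s(p_0)/4$, we have $\psi'\le D(\psi)/4$ wherever the derivative exists. Hence
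$$
\psi(m)-\psi(m-2)\le D(\psi(m))/2 .
$$
For $m\le0$ this difference is also at most $2\theta\psi(m)$.

Let $E$ avoid $\bot$, and write $M(E\mid x)=p_1+p_2$. Here $p_1$ comes from the index with positive $m_j$, if $E$ contains one, and $p_2\le2p_0$ comes from the others. Since $s(2p_0)\ge H/2$, we have $D(p_2)\ge Hp_2/2$. The left side of (6) is therefore at most
$$
D(p_1)/2+2\theta p_2\le D(p_1)/2+D(p_2)/2\le D(p_1+p_2).
$$
So every codebook gives an $f$-DP mechanism.

**Random codebooks.** Put $\eta=\theta/32=H/256$. Call a codebook *good for $x$* if some $j$ has $m_j(x)\ge4R$ and $a_j(x)\ge(\frac12+\eta)n$.

Fix $x$ and draw the words independently and uniformly. The $a_j$ are then independent $\mathrm{Bin}(n,1/2)$ variables. Write $P$ for their mass function, $t_0=\lceil(\frac12+\eta)n\rceil$ and $P_0=P(t_0)\le n^{-1/2}$. From $P(t+1)/P(t)=(n-t)/(t+1)$ we get
$$
\frac{P(t+1)}{P(t)}\ge e^{-\theta/2}\quad\text{if }t+1\le(\tfrac12+3\eta)n,
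\qquad
\frac{P(t+1)}{P(t)}\le e^{-4\eta}\quad\text{if }t\ge t_0 .
$$
Summing geometric series gives
$$
\mathbb P(a_j>t_0)\le\frac{8P_0}\theta,\qquad
\mathbb E\big[e^{\theta(a_j-t_0)};\,a_j\le t_0\big]\le\frac{4P_0}\theta .
$$
The interval $[t_0+4R,\ t_0+4R+1/\theta+1]$ contains at least $1/\theta$ integers. It lies below $(\frac12+3\eta)n$ because $n\ge Ck/H_f(k,\beta)^2$. As $4R=k/(2\theta)$, it follows that
$$
\mathbb P(a_j\ge t_0+4R)\ge\frac{P_0}\theta\,e^{-k/4-1}.
$$

Take $N=\lfloor\theta/(24P_0)\rfloor$. Our assumption on $n$ ensures that $N\ge\max\{2,\theta/(48P_0)\}$. For each $j$, a union bound and Markov's inequality show that $\sum_{l\ne j}e^{\theta(a_l-t_0)}\le1$ with probability at least $1/2$. This event is independent of $a_j$.

If it occurs and $a_j\ge t_0+4R$, the codebook is good. These joint events are disjoint for different $j$. A random codebook is therefore good for $x$ with probability at least $e^{-k/4}/(96e)$.

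**The release.** Draw $\lfloor e^k\rfloor$ independent codebooks. As $k\ge8$, each $x$ has a good one with probability at least $1/2$. By averaging, we can fix the codebooks so that at least half of all $x$ have a good one.

Let $Z$ be the index of the first good codebook, or $1$ if there is none. Let $M_z$ be the mechanism of codebook $z$, and let the attacker guess the reported word. If $X$ has a good codebook, its leading word is reported with probability $2\beta$, and then $\mathrm{Adv}\ge\eta$. ∎

### A.4 Proof of Corollary 8

Let $h_i(a;z,y)$ indicate that the posterior probability of $X_i=a$ exceeds $\pi_i(a)$. Then the expectation of the $i$th summand in Definition 2 is $v_i$.

Let $B$ contain the $j$ people with the largest $v_i$. Conditionally on the other records, Theorem 6 applies to $X_B$. The advantage on $B$ thus exceeds
$$
Q(\beta)=120H_f(k,\beta)+10\sqrt{(k+\log(4/\beta))/j}
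$$
with probability at most $\beta$. Since $Q$ is nonincreasing, integrating quantiles gives $j^{-1}\sum_{i\in B}v_i\le8\int_0^{1/8}Q(\beta)\,d\beta$. ∎

### A.5 Proof of Corollary 9

For $(\epsilon,\delta)$-DP and $p\le1/2$, we have $f(1-p)=e^{-\epsilon}(p-\delta)_+$. Hence $1/s(p)\asymp1+p/(\epsilon p+\delta)$, and
$$
R\asymp k+\int_{\beta e^{-k}}^\beta\frac{dp}{\epsilon p+\delta}.
$$
The integral equals $k/\epsilon$ when $\delta=0$, and has order $\beta/\delta$ when $\epsilon=0$. Otherwise it equals
$$
\frac1\epsilon\log\frac{1+e^{-u}}{e^{-k}+e^{-u}},\qquad u=\log(\epsilon\beta/\delta).
$$
If $\delta\le(\epsilon\beta)^2$, then $u\ge1$ and $u\asymp\log(1/\delta)$, so this has order $\min\{k,\log(1/\delta)\}/\epsilon$.

For Gaussian DP, $f(1-p)=\Phi(\Phi^{-1}(p)-\mu)$, where $\Phi$ is the standard normal distribution function. Since $\Phi'(v)/\Phi(v)\asymp1+|v|$ for $v\le0$, we get $s(p)\asymp\min\{1,\mu\sqrt{\log(1/p)}\}$. Now use $\int_0^k(t+u)^{-1/2}dt\asymp k/\sqrt{k+u}$ with $u=\log(1/\beta)$.

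The bounds on the integral in Corollary 8 follow by integration. For approximate DP, use the table when $\beta\ge\delta^{1/4}$ and use $H_f\le1$ otherwise. The latter range contributes at most $\delta^{1/4}\le\epsilon$. ∎

### A.6 Proof of Theorem 11

We use two standard facts.

**(F1)** The mean of $m$ draws without replacement from numbers in $[-1,1]$ falls below the population mean by more than $t$ with probability at most $e^{-mt^2/2}$ (Hoeffding, 1963).

**(F2)** Under a product law on $N$ coordinates, the Hamming distance to a set of measure at least $e^{-2K}$ exceeds $2\sqrt{NK}$ with probability at most $e^{-K}$. This follows by applying both tails of the bounded differences inequality to the distance (McDiarmid, 1989).

Let $A$ be a sufficiently large absolute constant and $C_0=A^2$. Within this proof, constants $C$ do not depend on $A$. Put
$$
\ell=\log(1/\delta),\qquad K=k+A^2L^2,\qquad\kappa=\min\{K,\ell\},\qquad j=\frac\kappa{AL},
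$$
$$
\eta=A^2L^{3/2}\epsilon\,(1+k/\ell)+8\sqrt{K/n}.
$$
Then
$$
j\ge AL,\qquad K/j\le AL(1+k/\ell).\tag{7}
$$
We may assume $\eta<1$. Fix $z$, and let
$$
F^*=\{x\in F_z:\ \mathbb P_{y\sim M(x)}(S(x,y)\ge\eta n)\ge\beta/2\}.
$$
It suffices to prove $\pi(F^*)\le\beta e^{-k}/2$, since summing over $z$ then gives $\mathbb P(\mathrm{Adv}\ge\eta)\le\beta$. Suppose that $\pi(F^*)>\beta e^{-k}/2$.

**Step 1: reducing the population.** Let $B$ be a uniformly random set of $n_0=\lceil64K/\eta^2\rceil\le n$ coordinates. If $S(x,y)\ge\eta n$, then by (F1) we have $S_B(x,y)\ge\eta n_0/2$ with probability at least $3/4$. By Markov's inequality, each $x\in F^*$ satisfies
$$
\mathbb P_{y\sim M(x)}\big(S_B(x,y)\ge\eta n_0/2\big)\ge\beta/4
$$
for at least half of the sets $B$.

By averaging, fix $B$ and the records outside it so that the conforming completions with this property have measure at least $\pi(F^*)/2\ge e^{-K}$. We now discard the fixed records and write $n$ for $n_0$. We have a set $F$ on which (2) holds, with
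$$
\pi(F)\ge e^{-K},\qquad\mathbb P_{y\sim M(x)}\big(S(x,y)\ge\eta n/2\big)\ge\beta/4\quad(x\in F).\tag{8}
$$
Set
$$
m=\lceil768j/\eta^2\rceil\le n,\qquad b=\eta/16,\qquad q=\lceil\log_2(1/\eta)\rceil,\qquad T=2^q .
$$
Then $T\le2/\eta$, $q+1\le2L$, and $m4^{-q}\le m\eta^2\le769j\le K$.

**Step 2: repair maps.** Let $\rho(u)$ be a nearest point of $F$ to $u$. All ties and arbitrary choices below are resolved by fixed rules.

For a chain $\mathbf B=(B_0\supseteq\dots\supseteq B_q)$ of subsets of $[n]$, we define a second map $\rho_{\mathbf B}:\mathcal X^n\to F$. Put $B_{-1}=[n]$. Call an assignment outside $B_l$ *$l$-dense* if its completions in $F$ have measure at least $2^{-l-1}e^{-K}$.

The empty assignment is $(-1)$-dense. Given an $(l-1)$-dense assignment, averaging shows that its $l$-dense extensions to the layer $B_{l-1}\setminus B_l$ have measure at least $2^{-l-1}e^{-K}\ge e^{-2K}$. For $l=0,\dots,q$, choose the $l$-dense extension nearest to $u$ on that layer. Finally, complete the assignment on $B_q$ to a point of $F$, without consulting $u$. This map has three properties.

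- **(R1)** It does not depend on the coordinates of $u$ in $B_q$.
- **(R2)** If two chains agree through $B_l$, their repairs of the same $u$ agree outside $B_l$.
- **(R3)** For $u\sim\pi$, it changes more than $2\sqrt{|B_{l-1}|K}$ coordinates of layer $l$ with probability at most $e^{-K}$.

Property (R3) is (F2), applied conditionally on the earlier layers.

**Step 3: random nested blocks.** Take a complete binary tree of depth $q$, with leaves $1,\dots,T$ from left to right. Let $B_\circ$ be a uniformly random $m$-subset of $[n]$. Independently for each $i\in B_\circ$, generate the following *labels*.

- Open each edge of the tree independently with probability $1/4$.
- Independently, with probability $b$, declare $i$ *marked*. In that case choose a uniform leaf $\tau_i$ and force open the path from the root to $\tau_i$.

For a vertex $v$, let $B_v$ contain those $i\in B_\circ$ whose path from the root to $v$ is open. If $v$ has depth $l$, then
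$$
\mathbb P(i\in B_v\mid i\in B_\circ)\le4^{-l}+b\sum_{l'=0}^l2^{-l'}4^{-(l-l')}\le2\cdot4^{-l}.\tag{9}
$$
The exponential moment bound for a binomial variable gives
$$
\mathbb P\big(|B_v|>4m4^{-l}+K\big)\le e^{-K}.\tag{10}
$$

Let $\mathbf B(t)$ be the chain of blocks from the root to leaf $t$. For $0\le t\le T+1$, let $\Lambda_t$ consist of $B_\circ$ and whichever of $\mathbf B(t),\mathbf B(t+1)$ exist. Thus $\Lambda_{T+1}$ consists of $B_\circ$ alone. For $i\in B_\circ$, put
$$
w_{t,i}=\mathbb P(i\text{ is marked and }\tau_i\le t\mid\Lambda_t).
$$
Given $B_\circ$, this depends only on the labels of $i$. Clearly $w_{T+1,i}=b$. For $t\le T$ we claim that
$$
\mathbb E[w_{t,i}^2\mid B_\circ]\le256\,b^2(q+1).\tag{11}
$$

Let $G$ be the greatest depth of a block in $\Lambda_t$ containing $i$. Marking $i$ with leaf $\tau$ conditions its edges on the path to $\tau$ being open. Suppose that this path shares exactly $l$ edges with the observed paths. The likelihood ratio of the observed memberships of $i$, relative to the unmarked case, is then at most $4^l\mathbf 1\{G\ge l\}$.

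At most a fraction $2\cdot2^{-l}$ of leaves share $l$ edges with the observed paths. The likelihood ratio of marked to unmarked is therefore at most $\sum_{l\le G}2^{l+1}\le4\cdot2^G$. Bayes' rule gives $w_{t,i}\le8b\,2^G$. By (9), $\mathbb P(G\ge l)\le4\cdot4^{-l}$, so $\mathbb E\,4^G\le4(q+1)$. This proves (11).

**Step 4: a path inside $F$.** Draw $U\sim\pi$, put $X^0=\rho(U)$, and draw $Y\sim M(X^0)$. Do this independently of $B_\circ$ and the labels. For each marked $i$, independently draw a replacement from the law $\pi_i(a)(1-\xi_i(a,Y))$.

Let $U^t$ be $U$ with the replacements made at all marked $i$ having $\tau_i\le t$. Define
$$
X^t=\rho_{\mathbf B(t)}(U^t)\quad(1\le t\le T),\qquad X^{T+1}=\rho(U^T).
$$
The vectors $U^{t-1}$ and $U^t$ agree outside the block of leaf $t$. By (R1), we also have $X^t=\rho_{\mathbf B(t)}(U^{t-1})$. Hence, for $t\le T$, the pair $(X^t,X^{t+1})$ is a function of $\omega_t=(U^t,\Lambda_t)$, and $X^{T+1}$ is a function of $\omega_{T+1}$. These functions do not involve $Y$.

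Let $Q_t$ be the reference law for $\omega_t$ under which $\Lambda_t$ has its usual law and $U^t\sim\pi$ independently. We bound the step lengths under $Q_t$.

Suppose that $1\le t<T$, and that leaves $t,t+1$ have their last common ancestor at depth $l$. Their repairs agree outside that ancestor's block, by (R2). Inside it, compare each repair with $U^t$, using (R3) and (10). Outside the exceptional events in those bounds,
$$
d(X^t,X^{t+1})\le d_t:=C\big(2^{-l}\sqrt{mK}+(q-l)K\big).
$$
For $t\in\{0,T\}$, the same facts and (F2) allow $d_t=C(\sqrt{nK}+qK)\lesssim K/\eta$. In every case,
$$
Q_t\big(d(X^t,X^{t+1})>d_t\big)\le Cqe^{-K}\le e^{-\kappa/2}.\tag{12}
$$
Exactly $2^l$ steps have their common ancestor at depth $l$. Therefore
$$
\sum_td_t\lesssim K/\eta+q\sqrt{mK}+TK\lesssim\big(K+L\sqrt{jK}\big)/\eta .
$$
By (7) and the definition of $\eta$,
$$
2\epsilon\sum_td_t\le Cj/A\le j.\tag{13}
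$$

**Step 5: change of measure.** Define
$$
W_t(\omega_t,y)=\prod_{i\in B_\circ}\big(1-w_{t,i}\,\xi_i(U^t_i,y)\big).
$$
Consider the experiment in which $U\sim\pi$ and the replacements are drawn using a fixed $y$. Given $\Lambda_t$, the coordinates of $U^t$ are independent, and $\omega_t$ has density $W_t(\cdot,y)$ with respect to $Q_t$.

The actual experiment weights this one by $M(y\mid X^0)$ and sums over $y$. Thus, for any measurable set $\Gamma$,
$$
\mathbb P\Big((\omega_t,Y)\in\Gamma,\ M(Y\mid X^0)\le e^jM(Y\mid X^t)\Big)
\le e^j\,\mathbb E_{Q_t}\sum_yM(y\mid X^t)\,W_t(\omega_t,y)\,\mathbf 1_\Gamma(\omega_t,y).\tag{14}
$$

Let $\mathcal E=\{S_{B_\circ}(U,Y)\ge\eta m/8\}$. By (F2), we have $d(U,X^0)\le2\sqrt{nK}\le\eta n/4$ with probability at least $1/2$. Given any such $U$, (8) shows that $S(U,Y)\ge\eta n/4$ with probability at least $\beta/4$. Applying (F1) to $B_\circ$ now gives
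$$
\mathbb P(\mathcal E)\ge\beta/16.\tag{15}
$$

We next bound $W_t=W_t(\omega_t,Y)$ on $\mathcal E$. Let $I_{t,i}$ indicate that $i$ is marked and $\tau_i\le t$. Then $\xi_i(U_i^t,Y)\ge\xi_i(U_i,Y)-I_{t,i}$. Given $B_\circ$, we have $\mathbb E[w_{t,i}I_{t,i}]=\mathbb E\,w_{t,i}^2$ and $\mathbb E\,w_{t,i}=b_t:=b\min\{t/T,1\}$. The factors of $W_t$ are independent given $(U,Y,B_\circ)$, so
$$
\mathbb E[W_t\mid U,Y,B_\circ]\le\exp\Big(-b_tS_{B_\circ}(U,Y)+\sum_{i\in B_\circ}\mathbb E\,w_{t,i}^2\Big).
$$
On $\mathcal E$, this is at most $e^{CLj}$ for $t\le T$, by (11). For $t=T+1$ it is at most $e^{-\eta^2m/256}\le e^{-3j}$. Since $\kappa=ALj$, Markov's inequality shows that
$$
W_t\le e^{\kappa/4-j}\quad(0\le t\le T),\qquad W_{T+1}\le e^{-2j}\tag{16}
$$
hold on $\mathcal E$, outside an event of probability at most $(T+2)e^{-j}$.

**Step 6: applying privacy.** Let $x,x'\in F$ be at distance $r$, with $1\le r\le j/(2\epsilon)$. Put $E=\{y:M(y\mid x)>e^{2\epsilon r}M(y\mid x')\}$. By (2),
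$$
M(E\mid x)\le e^{-\epsilon r}M(E\mid x)+e^{\epsilon r}r\delta .
$$
Since $1-e^{-\epsilon r}\ge\epsilon/2$ and $j\ge AL$,
$$
M(E\mid x)\le2e^{\epsilon r}r\delta/\epsilon\le e^{2j}\delta\le e^{-\kappa/2}.\tag{17}
$$

Call step $t\le T$ *bad* if $M(Y\mid X^t)>e^{2\epsilon d_t}M(Y\mid X^{t+1})$. When $\omega_t\sim Q_t$ and $Y\sim M(X^t)$, this has probability at most $2e^{-\kappa/2}$, by (12), (13) and (17).

If $t$ is the first bad step, then (13) gives $M(Y\mid X^0)\le e^jM(Y\mid X^t)$. By (14), the probability that (16) holds and $t$ is the first bad step is at most
$$
e^{\kappa/4}\cdot2e^{-\kappa/2}\le e^{-j}.
$$
If no step is bad, then $M(Y\mid X^0)\le e^jM(Y\mid X^{T+1})$. By (14) at $t=T+1$, the probability that (16) holds and no step is bad is at most $e^je^{-2j}=e^{-j}$.

Adding these cases and the exceptional event for (16), we find
$$
\mathbb P(\mathcal E)\le(2T+4)e^{-j}\le\frac8\epsilon(\epsilon\beta)^A<\frac\beta{16}.
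$$
This contradicts (15). ∎

## References

J. Bailie, R. Gong, and X.-L. Meng. A refreshment stirred, not shaken: Invariant-preserving deployments of differential privacy for the U.S. Decennial Census. arXiv:2501.08449, 2025.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.

Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468, 2024.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

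C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

R. Gong and X.-L. Meng. Congenial differential privacy under mandated disclosure. *ACM-IMS Foundations of Data Science Conference*, 2020.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 39, 2014.

S. Mahloujifar, L. Melis, and K. Chaudhuri. Auditing $f$-differential privacy in one run. *ICML*, 2025.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

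T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

J. Seeman, M. Reimherr, and A. Slavković. Formal privacy for partially private data. arXiv:2204.01102, 2022.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.
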